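# Bootstrapping Keeps Writable Memory Non-Markovian in Almost Every POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially observable environment can treat memory writes as actions and improve them by temporal difference learning. Given enough memory, can it settle on a Markovian state representation? We prove that it almost never can. For exact tabular critics, any fixed positive rate of action exploration, almost every finite POMDP and every $\lambda<1$, no agent is both nearly greedy for its TD($\lambda$) values and nearly Markovian. The gap does not shrink with memory size. The cause is that a bootstrapped critic rewards slightly false memories. We then determine which penalties on the $\lambda$-discrepancy remove the obstruction. If each write is charged a convex function of its TD($\lambda$) value minus its Monte Carlo value, the gap closes exactly when that function has right slope at least one at zero. A squared penalty therefore fails at every finite weight. We also give two explicit bounds for greedy agents without a penalty. When all observation distributions overlap, the range of their values is bounded independently of the discount factor. In monotone two-state POMDPs with positive probabilities, they retain $O(1/(1-\lambda))$ distinct beliefs, and at $\lambda=0$ their memory carries no information about the state.

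## 1 Introduction

A simple way to learn memory is to give the agent a register that it can read and overwrite. The register becomes part of the observation, each write becomes part of the action, and any reinforcement learning algorithm applies (Peshkin et al., 1999). Language agents trained to rewrite their own notes have this form (Tang et al., 2026). A large register can approximate the optimal belief-state agent, so one might expect reward maximization to produce a good state representation by itself.

Allen et al. (2024) argue for an explicit objective. They introduce the *$\lambda$-discrepancy*, the difference between two TD($\lambda$) value functions, which vanishes for Markovian representations. Their experiments show that minimizing it helps. This leaves two questions open. Is such an objective necessary? If it is combined with value maximization, what form must it take?

We answer both questions for memories trained as actions. A bootstrapped critic values a memory state by what usually follows it. The agent can therefore raise its estimated return by recording better news than it received. Toro Icarte et al. (2020) observed this in examples and found that longer returns and larger memories help. We show that in almost every environment neither remedy removes the problem, as long as any bootstrapping remains.

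Our contributions all concern exact tabular critics.

1. **An impossibility theorem.** Fix a positive action exploration rate. In almost every POMDP with at least two states and two observations, approximate fixed points of TD($\lambda$) control with $\lambda<1$ stay a positive distance from the Markov property. The distance is uniform over all finite memories (Theorem 1).
2. **Explicit limits on memory.** If observation distributions overlap, greedy writes confine TD($\lambda$) values to a range that does not grow with the horizon (Theorem 2). In monotone two-state POMDPs with positive probabilities, a fixed point holds at most $\log_2\frac1{1-\lambda}+O(1)$ useful bits (Theorem 3).
3. **A sharp repair.** With a Monte Carlo second critic, and in the setting of Theorem 1, a convex discrepancy penalty closes the gap if and only if its right slope at zero is at least one (Theorem 4 and Corollary 5).

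## 2 Background

**Environments.** A POMDP has finite sets $\mathcal S,\mathcal A,\Omega$ of states, actions and observations. It has transition matrices $T_a$, observation probabilities $\Phi(\omega|s)$, reward vectors $R_a$, an initial distribution, and a discount $\gamma\in(0,1)$. Let $\rho=\max R-\min R$ and $B=\rho/(1-\gamma)$. For a distribution $p$ over states, define

$$P(\omega|p)=\sum_s p(s)\Phi(\omega|s),\qquad \tau(p,\omega)(s)=\frac{p(s)\Phi(\omega|s)}{P(\omega|p)}.$$

A *history* is $h=(\omega_0,a_0,\dots,\omega_t)$, and $b_h$ is the posterior of $s_t$. A *prefix* $g=ha$ is a history followed by an action. Its prediction of the next state is $p_g=b_hT_a$, so $b_{g\omega}=\tau(p_g,\omega)$.

A policy is *$\varepsilon$-soft* if it always gives each action probability at least $\varepsilon/|\mathcal A|$. The best $\varepsilon$-soft average of a function $q$ of the action is

$$\max{}^{\varepsilon}q=(1-\varepsilon)\max_a q(a)+\frac{\varepsilon}{|\mathcal A|}\sum_a q(a).$$

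The optimal values among history-dependent $\varepsilon$-soft policies satisfy

$$Q^*(b,a)=b\cdot R_a+\gamma U^*(bT_a),\qquad V^*(b)=\max{}^{\varepsilon}Q^*(b,\cdot),\qquad U^*(p)=\sum_\omega P(\omega|p)V^*(\tau(p,\omega)).$$

As a supremum of uniformly bounded linear functions, $V^*$ is convex and Lipschitz.

**Agents.** An agent has a finite set $\mathcal M$ of writable memory states and starts in a blank state $m_0\notin\mathcal M$. At the augmented observation $x=(\omega,m)$ it draws an action $a\sim\pi(\cdot|x)$ and writes $m'\sim\mu(\cdot|x,a)$. We require $\pi$ to be $\varepsilon$-soft, where $\varepsilon\in[0,1]$. Writes are unrestricted.

Unless stated otherwise, expectations are taken at a random time $t$ drawn with probability $(1-\gamma)\gamma^t$. Let $b_x$ and $b_m$ be the resulting distributions of the state given $x$ and given $m$. For visited $x=(\omega,m)$ we have $b_x=\tau(b_m,\omega)=\mathbb E[b_h|x]$. For unvisited $x$, the belief $b_x$ may be chosen arbitrarily.

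**Critics.** We use the TD($\lambda$) fixed point (Sutton, 1988) derived for memory-augmented POMDPs by Allen et al. (2024). In our notation, it is the solution of

$$
\begin{aligned}
\alpha^\lambda_x&=\sum_{a,m'}\pi(a|x)\mu(m'|x,a)\,(R_a+\gamma T_aw^\lambda_{m'}),\\
V^\lambda(x)&=b_x\cdot\alpha^\lambda_x,\qquad Q^\lambda(x,a,m')=b_x\cdot(R_a+\gamma T_aw^\lambda_{m'}),\\
w^\lambda_m(s)&=\sum_\omega\Phi(\omega|s)\big[(1-\lambda)V^\lambda(\omega,m)+\lambda\,\alpha^\lambda_{(\omega,m)}(s)\big].
\end{aligned}\tag{1}
$$

Here $w^\lambda_m(s)$ is the continuation value credited for entering state $s$ with memory $m$. At $\lambda=1$ it is the true expected return. The system is a $\gamma$-contraction in $w$. Its solution is therefore unique, and all its values lie in $[\min R,\max R]/(1-\gamma)$, an interval of length $B$.

For a visited memory state $m$, multiplying the last line of (1) by $b_m$ gives

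$$b_m\cdot w^\lambda_m=\sum_\omega P(\omega|b_m)V^\lambda(\omega,m).\tag{2}$$

## 3 Bootstrapping Distorts Memory

Consider a T-maze in which the correct arm pays 2 after a blue cue and 1 after a red cue, and the wrong arm pays 0. Ignore discounting, and suppose the agent records the cue faithfully and acts on it. This agent is optimal, and its on-policy $\lambda$-discrepancy is zero.

Now suppose it sees red and writes "blue". It will take the wrong arm and earn 0. However, the critic predicts 2 at each of the $L$ remaining observations, so the false write has TD($\lambda$) value $2(1-\lambda^L)$. This beats the true write whenever $\lambda^L<1/2$.

In this example a large enough $\lambda$ fixes the problem, because the false write has a large real cost. A typical POMDP has infinitely many beliefs and admits arbitrarily small falsehoods. Their real cost is of smaller order than the gain the critic reports.

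### 3.1 Regret and Markov Error

To allow for an auxiliary objective, we let the agent rank its choices by the *score*

$$F(x,a,m')=Q^\lambda(x,a,m')-\psi\big(Q^\lambda(x,a,m')-Q^{\lambda'}(x,a,m')\big).$$

Here $\lambda'\in[0,1]$, and the *penalty* $\psi:\mathbb R\to[0,\infty)$ is continuous with $\psi(0)=0$. Ordinary TD($\lambda$) control has $\psi=0$. The choice $\psi(z)=\beta z^2$ charges each decision its squared $\lambda$-discrepancy.

**Definition 1.** Let $F^*(x,a)=\max_{m''\in\mathcal M}F(x,a,m'')$. The agent's *regret* is $\mathrm{Reg}=\mathbb E[\mathrm{reg}(x)]$, where

$$\mathrm{reg}(x)=\max{}^{\varepsilon}F^*(x,\cdot)-\sum_{a,m'}\pi(a|x)\mu(m'|x,a)F(x,a,m')\ \ge 0.$$

An agent with zero regret is a *fixed point*.

Regret is the gain that the agent's own critics promise for one step of policy improvement. When $\psi=0$, it is zero exactly when, at every visited $x$, actions are $\varepsilon$-greedy and writes are greedy for $Q^\lambda$. This is the rest condition for SARSA($\lambda$), and for actor-critic methods based on generalized advantage estimation (Schulman et al., 2016), when they use the critic (1).

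**Definition 2.** The agent's *Markov error* is

$$\mathrm{Err}=\mathbb E\,\big\|\Pr(\omega_{t+1}=\cdot\mid h_t,a_t)-\Pr(\omega_{t+1}=\cdot\mid x_t,a_t)\big\|_1 .$$

If $x$ is a Markovian representation with a time-independent transition kernel, then $\mathrm{Err}=0$.

### 3.2 Can a fixed point be nearly Markovian?

Let $D_\omega$ be the diagonal matrix with entries $\Phi(\omega|s)$. Call the dynamics *regular* if $|\mathcal S|\ge2$ and:

- all entries of $\Phi$ and of every $T_a$ are positive;
- some $T_a$ is invertible;
- the vectors $T_{a_1}D_{\omega_1}\cdots T_{a_j}D_{\omega_j}\mathbf 1$, over all $j\ge0$ and all actions and observations, span $\mathbb R^{\mathcal S}$.

The last condition says that different beliefs predict different futures.

If $|\mathcal S|,|\Omega|\ge2$, almost all dynamics are regular. Indeed, each of the last two conditions holds wherever a certain polynomial in the parameters is nonzero. These polynomials are nonzero when $T_a=I$ and one column of $\Phi$ has distinct entries.

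**Theorem 1.** *Fix regular dynamics, $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$. The following holds for every reward function outside a set of Lebesgue measure zero. Let $\lambda<1$, and suppose that either*

*(i) $\psi(z)=o(|z|)$ as $z\to0$, with $\lambda'$ arbitrary; or*

*(ii) $\lambda'=1$ and $\limsup_{z\downarrow0}\psi(z)/z<1$.*

*Then there is a $\delta>0$ such that every agent, with any finite memory, satisfies*

$$\mathrm{Reg}+\mathrm{Err}\ge\delta .$$

*Proof sketch:* If both quantities tend to zero along a sequence of agents, their values converge to $V^*$. The reachable predictions accumulate at some point $p$, along a sequence $q_i$. An agent at $q_i$ could write the memory used at $p$, and vice versa. Since neither substitution is profitable, both must be neutral to first order. The same holds one step later, which cancels everything in (1) except the first bootstrap:

$$(1-\lambda)\sum_\omega P(\omega|q_i)\big[V^*(\tau(q_i,\omega))-V^*(\tau(p,\omega))\big]=o(\|q_i-p\|_1).$$

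This imposes one scalar equation on the rewards. Potential-based reward shaping adds a linear function to $V^*$, and it changes the equation at a rate equal to a positive conditional variance. The equation therefore holds at only one point on each line of a parallel family. The full proof is in Appendix B.

Case (i) covers unpenalized TD($\lambda$) control, as well as squared and Huber penalties of any weight. The theorem makes no assumption about initialization or step sizes. A learning process that drives its regret to zero cannot also drive its Markov error to zero, even if it keeps adding memory.

## 4 How Much Memory Survives?

Theorem 1 does not say how large the damage is. We now give explicit bounds for $\psi=0$.

### 4.1 Greedy Writes Flatten the Value Function

Let $\eta$ be the largest total variation distance between two rows $\Phi(\cdot|s)$. For example, $\eta\le1/2$ in any environment whose observation is blanked half the time. Write $G$ for the discounted return from the current step, and let

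$$\Lambda=\big(\mathbb E[(Q^\lambda-Q^1)^2]\big)^{1/2}$$

be the on-policy $\lambda$-discrepancy.

**Theorem 2.** *Take any POMDP with $\eta<1$ and any $\lambda<1$. Suppose that at every $x$, visited or not, the agent's writes fall short of the best write by at most $\zeta$ in expected $Q^\lambda$-value. Then, whatever its action policy and memory size,*

$$\max_xV^\lambda(x)-\min_xV^\lambda(x)\le H:=\frac{\rho+\zeta}{(1-\eta)(1-\lambda)^2},\qquad \Lambda\ge\operatorname{sd}\big(\mathbb E[G|\omega]\big)-\frac H2,$$

*where $\operatorname{sd}$ denotes standard deviation.*

*Proof sketch:* An agent in a bad situation can copy the write it would make in a good one. With probability at least $(1-\eta)(1-\lambda)$, the next observations agree and the critic bootstraps, which erases the difference. See Appendix C.

The bound $H$ does not depend on $\gamma$. As an example, take two equally likely absorbing states with rewards 0 and 1. Each is displayed with probability $\eta$ and blanked otherwise. A fixed three-state memory has zero discrepancy here. Every agent with greedy writes has

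$$\Lambda\ge\frac{\sqrt\eta}{2(1-\gamma)}-\frac H2,$$

which for large $\gamma$ is a constant fraction of the entire range of returns.

### 4.2 A Capacity Bound

Call a POMDP with $\mathcal S=\{0,1\}$ *monotone* if its transition and observation probabilities are positive and, for some $\Delta>0$ and every action $a$,

$$T_a(1|1)\ge T_a(1|0),\qquad R_a(1)-R_a(0)\ge\Delta .$$

Such models describe a machine or a channel with a persistent good or bad condition.

**Theorem 3.** *In a monotone POMDP, let $\lambda<1$, $\psi=0$ and $\varepsilon\in[0,1]$. At any fixed point, the visited states $m\in\mathcal M$ carry at most*

$$N=1+\left\lfloor\frac{\lambda}{1-\lambda}\cdot\frac{B}{(1-\eta)\Delta}\right\rfloor$$

*distinct beliefs $b_m$. The agent's expected return equals that of an agent with at most $N$ writable memory states. In particular, at $\lambda=0$ the written memory is independent of the hidden state.*

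*Proof sketch:* Claiming a higher belief earns a bootstrapped gain proportional to the exaggeration. To deter it, the slope of the unbootstrapped part of $w^\lambda_m$ must jump by a fixed amount between consecutive beliefs. These slopes lie in a bounded interval. See Appendix D.

The loss can be nearly the whole value of memory. Suppose the agent must guess a symmetric, slowly switching bit $s$ from signals that are correct 51% of the time, with reward $\mathbb 1[a=s]+2s$. The term $2s$ does not change the ranking of policies, but it makes the POMDP monotone. With rare switching, a long horizon and little exploration, the optimal agent is almost always right. Every TD(0) fixed point is right at most 51% of the time, however much memory it has.

## 5 Correcting Memory Learning with the $\lambda$-Discrepancy

The amount by which the critic overvalues a write is $Q^\lambda-Q^1$, the signed $\lambda$-discrepancy of that write. Charging this amount in full removes the obstruction.

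**Theorem 4.** *Take any POMDP, any $\varepsilon,\lambda\in[0,1]$, and $\lambda'=1$. There is a sequence of finite-memory agents whose returns approach the $\varepsilon$-soft optimum and for which*

$$\mathrm{Err}\to0,\qquad \limsup\mathrm{Reg}\le\sup_z\,\big(z-\psi(z)\big).$$

*If $\lambda=1$, then $\mathrm{Reg}\to0$ for every $\psi$.*

*Proof sketch:* Record the first $D$ steps exactly and act optimally. True writes have vanishing discrepancy as $D\to\infty$, and no false write has Monte Carlo value above $Q^*$. See Appendix E.

**Corollary 5.** *Take dynamics, rewards and $\varepsilon$ as in Theorem 1. Let $\lambda<1$, $\lambda'=1$, and let $\psi$ be convex. Then*

$$\inf_{\text{agents}}(\mathrm{Reg}+\mathrm{Err})=0\quad\Longleftrightarrow\quad\psi'(0^+)\ge1 .$$

*For $\psi(z)=\beta z^2$ with $\beta>0$, the infimum lies in $(0,\,1/(4\beta)]$.*

*Proof.* If $\psi'(0^+)<1$, apply Theorem 1(ii). Otherwise convexity gives $\psi(z)\ge z$ for all $z$, and Theorem 4 applies. The last claim uses $\sup_z(z-\beta z^2)=1/(4\beta)$. ∎

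Squaring a discrepancy does not change its minimizers when it is the only objective. It matters once the discrepancy competes with a bootstrapped value, because the squared penalty is too weak near zero. The smallest convex penalty that works is $\psi(z)=\max(z,0)$, which gives the score $\min(Q^\lambda,Q^1)$.

## 6 Related Work

Singh et al. (1994) analyzed TD learning on observations of a POMDP. Pendrith and McGarity (1998) showed by example that optimal memoryless policies need not be stable when $\lambda<1$. Gözel (2026) computes the displacement of an actor-critic fixed point in a partially observed linear-quadratic problem. Allen et al. (2024) supply the critic (1) and the discrepancy that we study.

The closest work is Toro Icarte et al. (2020). They identified the incentive to write unearned memory states, under the name *non-Markovian shortcuts*, and demonstrated it in particular tasks. That mechanism is theirs. To our knowledge, it was not previously known to be unavoidable in almost every POMDP, for all $\lambda<1$ and uniformly over memory sizes. The two explicit bounds and the penalty threshold also appear to be new.

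A write is a costless message to the agent's later self, and our arguments draw on the theory of such messages. Crawford and Sobel (1982) showed that a biased sender can convey only finitely many categories, and Theorem 3 is a dynamic analogue of their result. Ottaviani and Sørensen (2006) used local incentive conditions to rule out truthful reporting generically in a static reputation game. Lipnowski and Ravid (2020) study senders whose preferences do not depend on the state. Bénabou and Tirole (2002) and Hagenbach and Koessler (2021) model memory as strategic communication between selves. In those models the conflict of interest comes from preferences. Here the learning rule creates it.

We use reward shaping (Ng et al., 1999) and predictive tests (Littman et al., 2001) as proof devices. The need for a kink parallels exact penalty methods (Zangwill, 1967). Fujimoto et al. (2018) take the minimum of two critics to control a different source of overestimation.

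## 7 Conclusion

When memory writes are chosen to maximize a bootstrapped value, the agent is rewarded for misleading its own critic. With exact critics and fixed action exploration, this rules out nearly Markovian fixed points in almost every POMDP, at every memory size. The discrepancy between TD($\lambda$) and Monte Carlo values measures the incentive exactly. A convex penalty on it closes the gap precisely when it charges at least the full overestimate.

## A Limitations

Our results concern freely writable memory that is improved against critics held at their fixed points under discounted occupancy. They do not cover recurrent networks trained by backpropagation through time, or memory trained on the discrepancy alone. These are the two methods tested by Allen et al. (2024).

The constant $\delta$ in Theorem 1 comes from a compactness argument. It depends on the POMDP and on $\varepsilon,\lambda,\lambda',\psi$, and it may be small. The theorem does not treat exploration that decays to zero. It bounds Markov error and not lost return, since some tasks can be solved with non-Markovian memory.

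Theorem 4 shows that good approximate fixed points exist. It does not show that learning finds them, and it needs a Monte Carlo critic. We do not claim that the constants in Theorems 2 and 3 are sharp.

## B Proof of Theorem 1 (Almost Every POMDP)

The probability of a trajectory is a product of two factors. One involves only the states and the history, and the other only the memories and the history. Consequently, given a prefix $g$, the memory just written is independent of the next state and observation. In particular, **its law given $g\omega$ equals its law given $g$**. We use this throughout.

### B.1 Two Consequences of Regularity

**Lemma 1.** *There is a constant $C_0$, depending only on the dynamics, $\gamma$ and $\varepsilon$, such that every agent satisfies $\mathbb E\|b_h-b_x\|_1\le C_0\,\mathrm{Err}$.*

*Proof.* Let $\nu$ be the law of $(h,x)$, and let $\kappa=\gamma\,(\varepsilon/|\mathcal A|)\min\Phi$. Fix a sequence $a_1,\omega_1,\dots,a_j,\omega_j$ and put $y=T_{a_1}D_{\omega_1}\cdots T_{a_j}D_{\omega_j}\mathbf 1$.

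Draw $(h^0,x^0)\sim\nu$ and feed the sequence to the memory function. That is, set $h^i=h^{i-1}a_i\omega_i$ and $x^i=(\omega_i,m^i)$ with $m^i\sim\mu(\cdot|x^{i-1},a_i)$. Each forced step has discounted probability at least $\kappa$ under the agent. Hence the law of $(h^i,x^i)$ is at most $\kappa^{-i}\nu$.

We have $b_{h^0}\cdot y=\prod_i\Pr(\omega_i|h^{i-1},a_i)$. Define

$$f(x^0)=\mathbb E\Big[\prod_i\Pr(\omega_i|x^{i-1},a_i)\;\Big|\;x^0\Big].$$

Comparing the two products one factor at a time gives

$$\mathbb E|b_h\cdot y-f(x)|\le\sum_{i=1}^j\kappa^{-(i-1)}\frac{|\mathcal A|}{\varepsilon}\,\mathrm{Err}\le j\kappa^{-j}\,\mathrm{Err}.$$

Since $b_x=\mathbb E[b_h|x]$, the same bound holds with $b_x$ in place of $b_h$. Therefore $\mathbb E|(b_h-b_x)\cdot y|\le2j\kappa^{-j}\mathrm{Err}$. Apply this to finitely many vectors $y$ that span $\mathbb R^{\mathcal S}$. ∎

**Lemma 2.** *The set $\mathcal P=\{p_g: g\text{ a prefix}\}$ is infinite.*

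*Proof.* Suppose it is finite, and let $T_a$ be invertible. The map $p\mapsto\tau(p,\omega)T_a$ is the normalized action of the positive invertible matrix $D_\omega T_a$. It sends $\mathcal P$ injectively into itself, so some power of it fixes every point of $\mathcal P$.

By the Perron–Frobenius theorem, a positive matrix has only one positive left eigenvector up to scale. Thus $\mathcal P=\{p\}$. Then $\tau(p,\omega)=pT_a^{-1}$ for every $\omega$, and averaging over $\omega$ gives $\tau(p,\omega)=p$. Since $p$ is positive, all rows of $\Phi$ are equal. This contradicts the spanning condition. ∎

### B.2 The Exceptional Rewards

By Lemma 2 and compactness, we can choose prefixes $g_i$ whose predictions $q_i=p_{g_i}$ satisfy

$$q_i\to p,\qquad t_i:=\|q_i-p\|_1>0,\qquad (q_i-p)/t_i\to d .$$

This choice depends only on the dynamics. The vector $p$ is positive because the transitions are positive. Define

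$$L(R)=\lim_{i\to\infty}\frac1{t_i}\sum_\omega P(\omega|q_i)\big[V^*(\tau(q_i,\omega))-V^*(\tau(p,\omega))\big].\tag{3}$$

The limit exists because $\tau$ is smooth and the convex Lipschitz function $V^*$ has directional derivatives. As a pointwise limit of continuous functions of $R$, the function $L$ is measurable.

Let $\phi(s)=d(s)/p(s)$ and $R^\phi_a=\phi-\gamma T_a\phi$. Adding $cR^\phi$ to the rewards adds $c\phi(s)$ to the expected return of every policy from state $s$, by telescoping. It therefore adds $c\,b\cdot\phi$ to $V^*(b)$. Differentiating $\tau$ in direction $d$ gives $L(R+cR^\phi)=L(R)+cv$, where

$$v=\sum_s\frac{d(s)^2}{p(s)}-\sum_\omega\frac{\big(\sum_sd(s)\Phi(\omega|s)\big)^2}{P(\omega|p)}=\mathbb E\big[\operatorname{Var}(\phi(s)\mid\omega)\big],$$

with $s\sim p$ and $\omega\sim\Phi(\cdot|s)$.

The function $\phi$ is nonzero and has mean zero, so it is not constant. Every posterior has full support, so $v>0$. Hence $\{R:L(R)=0\}$ meets each line parallel to $R^\phi$ in exactly one point. By Fubini's theorem, this set has measure zero.

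It remains to prove the following claim. **If $\lambda<1$, (i) or (ii) holds, and a sequence of agents has $\mathrm{Reg}+\mathrm{Err}\to0$, then $L(R)=0$.**

### B.3 Values Converge

Fix such a sequence. Write $o_P(1)$ for a term that tends to zero in probability along it, conditionally on a specified history or prefix. All the variables below are uniformly bounded, so such terms remain $o_P(1)$ under conditional averaging.

Each fixed history has probability bounded below, uniformly over agents. By Lemma 1, given $h$,

$$b_x=b_h+o_P(1),\qquad \mathrm{reg}(x)=o_P(1).$$

Because $\varepsilon/|\mathcal A|\le\pi(a|x)\le1$, the laws of $x$ given $h$ and given $ha$ are within constant factors of each other. Statements in probability therefore transfer between them.

Now condition on $g=ha$, and let $m'$ be the write that the agent makes. Since $\mathrm{reg}(x)$ is at least the expected shortfall of the writes at $x$,

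$$F(x,a,m')=F^*(x,a)+o_P(1).\tag{4}$$

For any $\omega$, we have $\tau(b_{m'},\omega)=\tau(p_g,\omega)+o_P(1)$. The map $\tau(\cdot,\omega)$ is a homeomorphism of the simplex, so $b_{m'}=p_g+o_P(1)$. Equations (1) and (2) then give, for $\ell\in\{\lambda,\lambda'\}$,

$$Q^\ell(x,a,m')=b_h\cdot R_a+\gamma\sum_\omega P(\omega|p_g)V^\ell(\omega,m')+o_P(1).\tag{5}$$

For a uniformly bounded sequence of variables $Z$, define

$$|Z|_*=\sup_h\,\inf\{c\ge0:\Pr(|Z|>c\mid h)\to0\}.$$

First let $e=|V^\lambda(x)-V^{\lambda'}(x)|_*$. By (5), the two $Q$-values of the executed write differ by at most $\gamma e+o_P(1)$. Averaging over $a$ and $m'$ gives $e\le\gamma e$, so $e=0$. The penalty on the executed write is therefore $o_P(1)$.

Next let $e'=|V^\lambda(x)-V^*(b_h)|_*$. By (4) and (5), for each $a$,

$$|F^*(x,a)-Q^*(b_h,a)|\le\gamma e'+o_P(1).$$

This holds given $ha$, and hence given $h$. The regret and the executed penalty both vanish, so

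$$V^\lambda(x)=\max{}^\varepsilon F^*(x,\cdot)+o_P(1).$$

Since $\max^\varepsilon$ is nonexpansive in the maximum norm, $e'\le\gamma e'$, and so $e'=0$.

In summary, given $g=ha$ and for $\ell\in\{\lambda,\lambda'\}$,

$$V^\ell(x)=V^*(b_h)+o_P(1),\quad F^*(x,a)=Q^*(b_h,a)+o_P(1),\quad p_g\cdot w^\ell_{m'}=U^*(p_g)+o_P(1).\tag{6}$$

There are countably many prefixes. Pass to a subsequence of agents along which all of the following limits exist:

$$\bar w^\ell_g=\lim\mathbb E[w^\ell_{m'}\mid g],\qquad \sigma(a|h)=\lim\Pr(a|h).$$

Averaging (1) given $g$ and taking limits yields

$$\bar w^\lambda_g(s)=\sum_\omega\Phi(\omega|s)\Big[(1-\lambda)V^*(b_{g\omega})+\lambda\sum_a\sigma(a|g\omega)\big(R_a+\gamma T_a\bar w^\lambda_{g\omega a}\big)(s)\Big].\tag{7}$$

Equations (5) and (6) also give $\sum_a\sigma(a|h)Q^*(b_h,a)=V^*(b_h)$. Thus $\sigma(\cdot|h)$ puts all of its non-exploration mass on maximizers of $Q^*(b_h,\cdot)$.

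### B.4 False Writes Are Neutral to First Order

Define the limiting gain from writing the memory of $g'$ after $g$:

$$\Gamma^\ell(g,g')=p_g\cdot\bar w^\ell_{g'}-U^*(p_g).$$

By (6), $\Gamma^\ell(g,g)=0$.

Draw $x$ given $g=ha$. Independently, draw $m''$ from the law of the write given $g'$. Put

$$X=p_g\cdot w^\lambda_{m''}-U^*(p_g),\qquad Y=p_g\cdot w^{\lambda'}_{m''}-U^*(p_g),\qquad r=\|p_g-p_{g'}\|_1 .$$

Applying (6) to $g'$ gives $|X-Y|\le Br+o_P(1)$. The inequality $F(x,a,m'')\le F^*(x,a)$, together with (6) for $g$, gives

$$\gamma X\le\psi\big(\gamma(X-Y)\big)+o_P(1).\tag{8}$$

In case (i), let $\bar\psi(t)=\max_{|z|\le t}\psi(z)$, which is continuous and $o(t)$. Taking expectations in (8) gives

$$\Gamma^\lambda(g,g')\le\bar\psi(Br)/\gamma .\tag{9}$$

In case (ii), $Y\le0$, because $p_g\cdot w^1_{m''}$ is the expected return of an $\varepsilon$-soft policy. Choose $c\in[0,1)$ and $z_0>0$ with $\psi(z)\le cz$ on $[0,z_0]$, and suppose $Br<z_0$.

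On the event $X>0$, inequality (8) gives $(1-c)X\le-cY+o_P(1)$. On the event $X\le0$ the same bound is automatic. Hence

$$\Gamma^1(g,g')\le0,\qquad\Gamma^\lambda(g,g')\le-\frac c{1-c}\,\Gamma^1(g,g').\tag{10}$$

**Lemma 3.** *Let $f_i$ be prefixes whose predictions $u_i=p_{f_i}$ satisfy $\|u_i-u\|_1=O(t_i)$. Suppose $\bar w^\ell_{f_i}\to z^\ell$ for $\ell\in\{\lambda,\lambda'\}$. Then $u_i\cdot z^\lambda=U^*(u_i)+o(t_i)$.*

*Proof.* We have $U^*(u_i)=u_i\cdot\bar w^\ell_{f_i}$, and in the limit $U^*(u)=u\cdot z^\ell$. Set

$$I_i^\ell=\lim_j\Gamma^\ell(f_i,f_j)=u_i\cdot z^\ell-U^*(u_i),\qquad J_i^\ell=\lim_j\Gamma^\ell(f_j,f_i)=u\cdot\bar w^\ell_{f_i}-U^*(u).$$

Then

$$I_i^\ell+J_i^\ell=(u_i-u)\cdot(z^\ell-\bar w^\ell_{f_i})=o(t_i).$$

So if both terms are bounded above by $o(t_i)$, both are $o(t_i)$.

In case (i), these upper bounds for $\ell=\lambda$ follow from (9). In case (ii), the first inequality in (10) shows that $I_i^1$ and $J_i^1$ are $o(t_i)$. The second inequality then gives the upper bounds for $\ell=\lambda$. ∎

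### B.5 Isolating the First Bootstrap

Pass to a subsequence of the $g_i$. This leaves the limit (3) unchanged. We may then assume, for all $\omega$, $a$ and $\ell\in\{\lambda,\lambda'\}$, that

$$\bar w^\ell_{g_i}\to z^\ell,\qquad\bar w^\ell_{g_i\omega a}\to z^\ell_{\omega a},\qquad\sigma(\cdot|g_i\omega)\to\sigma_\omega .$$

We may also assume that the set of maximizers of $Q^*(\tau(q_i,\omega),\cdot)$ does not depend on $i$. The non-exploration mass of $\sigma_\omega$ lies on this set, so for every $i$,

$$\sum_a\sigma_\omega(a)\,Q^*(\tau(q_i,\omega),a)=V^*(\tau(q_i,\omega)).\tag{11}$$

Taking limits in (7) gives

$$z^\lambda(s)=\sum_\omega\Phi(\omega|s)\Big[(1-\lambda)V^*(\tau(p,\omega))+\lambda\sum_a\sigma_\omega(a)\big(R_a+\gamma T_az^\lambda_{\omega a}\big)(s)\Big].\tag{12}$$

The Bayes update is Lipschitz, so Lemma 3 applies to the prefixes $g_i\omega a$. It gives

$$\tau(q_i,\omega)\cdot\big(R_a+\gamma T_az^\lambda_{\omega a}\big)=Q^*(\tau(q_i,\omega),a)+o(t_i).$$

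Multiply (12) by $q_i$, and use this estimate together with (11):

$$q_i\cdot z^\lambda=\sum_\omega P(\omega|q_i)\big[(1-\lambda)V^*(\tau(p,\omega))+\lambda V^*(\tau(q_i,\omega))\big]+o(t_i).$$

Lemma 3 applied to the $g_i$ themselves gives

$$q_i\cdot z^\lambda=\sum_\omega P(\omega|q_i)V^*(\tau(q_i,\omega))+o(t_i).$$

Subtracting and dividing by $t_i$ yields $(1-\lambda)L(R)=0$. Since $\lambda<1$, we conclude that $L(R)=0$. ∎

## C Proof of Theorem 2 (Flat Values)

We drop the superscript $\lambda$ and call the maximum of a function minus its minimum its *span*. Let $o$ be the largest span of a vector $w_m$ with $m\in\mathcal M$, and set $K=\rho+\zeta+o$.

The function $\Psi(p)=\max_m p\cdot w_m$ has span at most $o$. By hypothesis, $V(x)$ lies between

$$\sum_a\pi(a|x)\big[b_x\cdot R_a+\gamma\Psi(b_xT_a)\big]$$

and that quantity minus $\zeta$. Thus $V$ has span at most $K$.

Let $y(s,x)=(1-\lambda)V(x)+\lambda\alpha_x(s)$, and let $Y$ be its span over all pairs $(s,x)$. Every $w_m(s)$ is an average of values of $y$. Hence $Y\le(1-\lambda)K+\lambda(\rho+Y)$, that is,

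$$Y\le K+\frac{\lambda\rho}{1-\lambda}.$$

For fixed $x$, the span of $y(\cdot,x)$ is at most $\lambda(\rho+o)\le\lambda K$.

Given two states, couple their observations so that they agree with probability at least $1-\eta$. The last line of (1) then gives

$$K-\rho-\zeta=o\le(1-\eta)\lambda K+\eta\Big(K+\frac{\lambda\rho}{1-\lambda}\Big).$$

Rearranging,

$$(1-\eta)(1-\lambda)K\le\rho+\zeta+\frac{\eta\lambda\rho}{1-\lambda}\le\frac{\rho+\zeta}{1-\lambda}.$$

So $K\le H$, which proves the first claim.

For the second claim, recall that $V^1(x)=\mathbb E[G|x]$. Jensen's inequality and the triangle inequality give

$$\operatorname{sd}(\mathbb E[G|\omega])\le\operatorname{sd}(V^1)\le\operatorname{sd}(V^\lambda)+\operatorname{sd}(V^1-V^\lambda)\le H/2+\Lambda .\qquad∎$$

## D Proof of Theorem 3 (Capacity)

Identify a belief with the probability it gives to state 1. For a vector $z$, write $\partial z=z(1)-z(0)$, the slope of $b\mapsto b\cdot z$. Let $\mathcal M_+$ be the set of visited writable memory states. Since $\Phi$ is positive, every $(\omega,m)$ with $m\in\mathcal M_+$ is visited. We again drop the superscript $\lambda$.

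**Structure of a fixed point.** Define

$$\Psi(p)=\max_{m\in\mathcal M_+}p\cdot w_m,\qquad v(b)=\max{}^\varepsilon\big[a\mapsto b\cdot R_a+\gamma\Psi(bT_a)\big],\qquad U(p)=\sum_\omega P(\omega|p)\,v(\tau(p,\omega)).$$

At a visited $x$, the agent is $\varepsilon$-soft and writes only into $\mathcal M_+$. Thus $b\cdot\alpha_x\le v(b)$ for every $b$. Zero regret gives equality at $b=b_x$, so $V(x)=v(b_x)$.

For $m\in\mathcal M_+$ we can therefore write $w_m=(1-\lambda)f_m+\lambda u_m$, where

$$f_m(s)=\sum_\omega\Phi(\omega|s)\,v(\tau(b_m,\omega)),\qquad u_m(s)=\sum_\omega\Phi(\omega|s)\,\alpha_{(\omega,m)}(s).$$

Moreover,

$$p\cdot u_m\le U(p)\quad\text{for all }p,\text{ with equality at }p=b_m.\tag{13}$$

The belief $b_m$ is an average of the predictions $b_xT_a$ at which $m$ is written. So $b_m\in(0,1)$. Each of those writes is greedy, so

$$b_m\cdot(w_{m'}-w_m)\le0\qquad\text{for all }m,m'\in\mathcal M_+ .\tag{14}$$

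**Values increase with the belief.** Let $\theta=\min_{m\in\mathcal M_+}\partial w_m$ and $k=\Delta+\gamma\min(\theta,0)$. The map $b\mapsto bT_a$ has slope in $[0,1]$. Hence $v(b)=kb+v_0(b)$ with $v_0$ nondecreasing.

The posterior $\tau(p,\omega)$ increases with $p$ and with the likelihood ratio $\Phi(\omega|1)/\Phi(\omega|0)$. A nondecreasing function of that ratio has at least as large a mean in state 1 as in state 0. Two facts follow.

- We have $\partial f_m\ge\min(k,0)$. The term $v_0$ contributes a nonnegative slope, and the linear term contributes $k$ times a number in $[0,1]$.
- The function $U(p)-kp=\sum_\omega P(\omega|p)v_0(\tau(p,\omega))$ is nondecreasing. Applying (13) with $p<b_m$ gives $\partial u_m\ge k$.

Therefore $\theta\ge\min(k,0)$. If $\theta<0$, this forces $\theta\ge\Delta+\gamma\theta$, which is impossible. So $k=\Delta$, and $\partial u_m\in[\Delta,B]$.

**Distinct beliefs force a jump in slope.** Suppose $b=b_m<b'=b_{m'}$. Bayes' rule gives

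$$\tau(b',\omega)-\tau(b,\omega)=(b'-b)\frac{\Phi(\omega|0)\Phi(\omega|1)}{P(\omega|b)P(\omega|b')} .$$

Also $P(\omega|b')\le\max_s\Phi(\omega|s)$ and $\sum_\omega\min_s\Phi(\omega|s)=1-\eta$. Since $v$ has slope at least $\Delta$,

$$b\cdot(f_{m'}-f_m)=\sum_\omega P(\omega|b)\big[v(\tau(b',\omega))-v(\tau(b,\omega))\big]\ge\Delta(1-\eta)(b'-b).$$

By (13), $b'\cdot(u_m-u_{m'})\le0$. Hence

$$b\cdot(u_m-u_{m'})\le(b'-b)(\partial u_{m'}-\partial u_m).$$

Substituting both bounds into (14) and dividing by $b'-b$ gives

$$\lambda(\partial u_{m'}-\partial u_m)\ge(1-\lambda)(1-\eta)\Delta .$$

Choose one memory state for each distinct belief and sum this inequality over consecutive beliefs. The left side sums to at most $\lambda B$, so there are at most $N$ beliefs.

**Merging memory states.** Group the states of $\mathcal M_+$ by belief. Define a new agent whose memory is the group $c$. At $(\omega,c)$ it samples $m$ with probability $\Pr(m|c)$, behaves as the old agent does at $(\omega,m)$, and records the group of the resulting write.

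Within a group, $\Pr(m|c,s,\omega)=\Pr(m|c)$. The grouped occupancy of the old agent therefore solves the discounted flow equations of the new one. These equations have a unique solution. The two agents thus have the same state-action occupancy and the same expected return. ∎

## E Proof of Theorem 4 (Repair)

Let the memory consist of all prefixes with at most $D$ actions, together with one sink state. Treat the blank state as the empty prefix. At times $t<D$, the agent acts $\varepsilon$-greedily for $Q^*$ and writes the true prefix. At every other augmented observation, it acts uniformly and writes the sink.

Through time $D$, the augmented observation determines the history, so $b_x=b_h$. Hence $\mathrm{Err}\le2\gamma^D$. The return is within $\gamma^DB$ of the $\varepsilon$-soft optimum.

Fix $\ell\in\{\lambda,1\}$ and a visited $x$ at time $t<D$. For an executed action $a$ and its true write $g$, equation (2) gives exactly

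$$Q^\ell(x,a,g)=b_x\cdot R_a+\gamma\sum_\omega P(\omega|p_g)V^\ell(\omega,g).$$

At time $D$ we have $|V^\ell-V^*|\le B$. Backward induction therefore gives

$$|Q^\ell(x,a,g)-Q^*(b_x,a)|\le\gamma^{D-t}B .$$

With $\bar\psi(u)=\max_{|z|\le u}\psi(z)$, the agent's average score at $x$ is thus at least

$$V^*(b_x)-\gamma^{D-t}B-\bar\psi(2\gamma^{D-t}B).$$

For any alternative $(a,m'')$, the value $Q^1(x,a,m'')$ is the expected return from taking $a$ and then following an $\varepsilon$-soft policy. It is therefore at most $Q^*(b_x,a)$. Let $c_\psi=\sup_z(z-\psi(z))$. Writing $z=Q^\lambda-Q^1$ at this alternative,

$$F(x,a,m'')=Q^1(x,a,m'')+z-\psi(z)\le Q^*(b_x,a)+c_\psi .$$

Combining the two bounds,

$$\mathrm{reg}(x)\le c_\psi+\gamma^{D-t}B+\bar\psi(2\gamma^{D-t}B).$$

Regret is at most $B+\bar\psi(B)$ at every $x$. Dominated convergence over the random time $t$ gives $\limsup_{D\to\infty}\mathrm{Reg}\le c_\psi$. If $\lambda=1$, then $z=0$ for every alternative, and $c_\psi$ can be replaced by $0$. ∎
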